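# Optimal Size of a Capacity-Achieving Linear Optical Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many beam splitters a sender needs in order to reach exactly the encoding capacity of linear optical dense coding. A universal interferometer on her $m$ modes contains $m(m-1)/2$ of them. We prove that, if any two modes may be coupled, a single programmable network with $O(m\log m)$ beam splitters and depth $O(\log m)$ attains the capacity for every number of photons and every number of receiver modes. This order is optimal whenever the receiver's system is large enough to be maximally entangled with the sender's two-photon sector. The underlying result is that a random network of this size can map every unit vector, and more generally every orthonormal frame of a fixed size, to an exactly uniformly distributed one. The proof is an existence proof with large constants. For $m$ a power of two we also give an explicit capacity-achieving encoder with $m^{\log_2 3}-m$ beam splitters.

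## I. INTRODUCTION

Dense coding uses shared entanglement to put more classical information into a quantum system than the system could carry alone [1]. Smith, Uskov, and Kaplan [2] studied how much of this advantage survives when the sender has only beam splitters and phase shifters. In their model Alice holds $m=M_A$ modes, Bob holds $M_B\ge1$ modes, and they share a pure state $|\psi\rangle$ of $N$ photons. With probability $p_x$ Alice applies a mode transformation $U_x\in\mathrm U(m)$, which acts on Fock space as $\hat U_x$, and sends her modes to Bob. He receives on average

$$\rho=\sum_xp_x\,\hat U_x|\psi\rangle\langle\psi|\hat U_x^\dagger . \tag{1}$$

The encoding capacity is the maximum of the entropy $S(\rho)$ over states and ensembles. Bob can approach this rate by collective measurements [3].

The space $\mathcal H_n$ of $n$ photons in Alice's modes has dimension $g(n,m)=\binom{n+m-1}{n}$. Reference [2] proves that $S(\rho)\le\log_2d_S$, where

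$$d_S=\sum_{n=0}^Ng(n,m)\,r_n,\qquad r_n=\min\{g(n,m),\,g(N-n,M_B)\}, \tag{2}$$

and finds numerically that the bound is attained. Attainment in general follows from Haar averaging, as is standard for group encodings [4–6]. Give the sector in which Alice has $n$ photons probability $g(n,m)r_n/d_S$ and $r_n$ equal Schmidt coefficients. The $\mathcal H_n$ are inequivalent irreducible representations, so by Schur's lemma a Haar random $U$ makes $\rho$ maximally mixed on a space of dimension $d_S$.

Both the numerical optimization and the Haar ensemble give Alice a universal interferometer, with $m(m-1)/2$ beam splitters [7]. We ask how much of this hardware the capacity requires.

A *gate* is an arbitrary two-mode unitary, that is, a beam splitter with phase shifters. A *network* of depth $L$ is a fixed arrangement of $L$ layers of tunable gates, the gates in each layer acting on disjoint pairs of modes. Any pair may be coupled, and single-mode phase shifters are not counted.

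Call a random unitary $U$ *$K$-uniform* if, for every $m\times K$ matrix $V$, the product $UV$ has the same distribution as for Haar random $U$. The operators $|v^{\otimes n}\rangle\langle v^{\otimes n'}|$, with $v\in\mathbb C^m$, span all linear maps from $\mathcal H_{n'}$ to $\mathcal H_n$. A 1-uniform $U$ therefore produces the same $\rho$ as a Haar random one, for every $|\psi\rangle$. By Carathéodory's theorem, the optimal $\rho$ above is then a mixture of at most $d_S^2$ code states. Hence *a network that can realize a 1-uniform unitary attains $\log_2d_S$ with a finite alphabet, for all $N$ and $M_B$.*

Several weaker tasks are known to need only small networks. An interferometer with $n$ specified occupied inputs can be reproduced with $O(mn)$ elements [8]. Kac's walk brings a vector close to uniform in total variation after $O(m\log m)$ rotations [9], and a random butterfly of depth $O(\log m)$ does so in Wasserstein distance [10]. Approximation by Hadamard transforms is studied in Ref. [11], and interferometers that reproduce Haar averages in the one- and two-photon sectors are sought in Ref. [12]. We need exact equality at all photon numbers, for which we know of no earlier construction with $o(m^2)$ gates.

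Section II gives a lower bound of order $m\log m$ when $r_2=g(2,m)$. Sections III–V show that depth $O(\log m)$ suffices for $K$-uniformity, for each fixed $K$. Section VI gives a simple explicit encoder of subquadratic size.

## II. A LOWER BOUND ON ENCODER SIZE

Suppose that $N\ge3$ and

$$g(N-2,M_B)\ge g(2,m). \tag{3}$$

This holds, for example, if $N\ge4$ and $M_B\ge m$. It also holds for all large systems in the thermodynamic limit of Ref. [2], at any fixed ratio $M_A/M_B$.

Consider an encoding with $S(\rho)=\log_2d_S$. Let $\mathcal R_n$ be the support of Bob's reduced state in the sector where Alice has $n$ photons. All code states lie in $\bigoplus_n\mathcal H_n\otimes\mathcal R_n$, and $\dim\mathcal R_n\le r_n$. So $\dim\mathcal R_n=r_n$ for all $n$, and $\rho$ is maximally mixed on this space.

By Eq. (3), the two-photon component of $|\psi\rangle$ has full Schmidt rank on Alice's side. For each mode $j$ there is thus a vector $|\phi\rangle\in\mathcal R_2$ with $\langle\phi|\psi\rangle=|2_j\rangle$, the state with two photons in mode $j$. The operator

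$$\langle\phi|\rho|\phi\rangle=\sum_xp_x\hat U_x|2_j\rangle\langle2_j|\hat U_x^\dagger$$

has trace one and is proportional to the identity on $\mathcal H_2$. Its expectation in $|2_i\rangle$ gives

$$\sum_xp_x|(U_x)_{ij}|^4=\frac2{m(m+1)}. \tag{4}$$

We now use Ailon's matrix entropy [13], $\Phi(U)=-\sum_{ij}|U_{ij}|^2\log_2|U_{ij}|^2$. Column $j$ contributes at least $-\log_2\sum_i|U_{ij}|^4$. By Eq. (4) and Jensen's inequality, the mean of $\Phi(U_x)$ is at least $m\log_2[(m+1)/2]$.

Phase shifts and mode permutations leave $\Phi$ unchanged, and $\Phi(I)=0$. A gate on modes $i,i'$ preserves $|U_{ij}|^2+|U_{i'j}|^2$, and changes the contribution of column $j$ by at most this amount. It therefore changes $\Phi$ by at most 2. We have proved the following.

**Theorem 1.** *If $N\ge3$ and Eq. (3) holds, every encoding with $S(\rho)=\log_2d_S$ uses on average at least*

$$\frac m2\log_2\frac{m+1}2 \tag{5}$$

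*gates, even if Alice may rewire her circuit for each symbol.*

## III. SPREADING LIGHT WITH SHALLOW NETWORKS

We turn to the construction. Fix $K$ and put $k=2K$. Until the end of Sec. V, $m$ is a sufficiently large power of two. The letters $c,C$ denote positive constants that depend at most on $K$ and may change from line to line. A network is *shallow* if its depth is $O(\log m)$.

A fixed permutation is a product of two involutions and costs two layers. An arbitrary variable permutation can be set on a shallow Beneš network [14]. The Hadamard transform on $b$ modes has depth $\log_2b$.

We use three standard estimates (see Ref. [15] for the first and last).

(a) If $D$ is a diagonal matrix of independent random signs, $X$ is unitary and $\|y\|\le1$, then $\Pr(|y^\dagger XDz|>t)\le4\exp(-t^2/4\|z\|_\infty^2)$.

(b) A set of vectors in the unit ball, each with at most $n$ nonzero entries, contains an $a$-net of at most $(em/n)^n(3/a)^{2n}$ points, for $0<a\le1$.

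(c) Consider a function of a uniformly random permutation of $m$ objects and of at most $m$ further independent variables. If a transposition, or a change of one variable, alters it by at most $a$, then it deviates from its mean by more than $t$ with probability at most $2\exp(-ct^2/ma^2)$.

### A. A fixed network

We first construct a shallow unitary $W$ whose submatrices satisfy, for all $0<\mu\le1$,

$$\|W_{JI}\|\le C\mu^c\qquad\text{whenever }|I|,|J|\le\mu m. \tag{6}$$

The construction combines random signs and Hadamard transforms, as in Ref. [16], with scale-by-scale use of expanders, as in Ref. [17].

For $b$ a power of two, divide the modes into consecutive blocks of size $b$. Call a set *$b$-thin* if at most $m/b^2$ of these blocks cover it. Let $\Delta_b(W)$ be the maximum of $\|W_{JI}\|$ over $b$-thin $I$ and $J$.

Let $b$ be large, with $b^2\le m$, and put $s=m/b^2$. Let $h$ be the power of two with $h^{13}\le b<(2h)^{13}$. Blocks of size $hb$ will be called *large*, and $H$ denotes the Hadamard transform on each large block. We claim that for every unitary $W$ there are a permutation $P$ and sign matrices $D_1,D_2$ such that

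$$W'=(D_1HP)^\dagger\,W\,(D_2HP)\quad\text{satisfies}\quad\Delta_b(W')\le\Delta_{hb}(W)+h^{-1/2}. \tag{7}$$

It suffices to consider sets $I$ that are unions of exactly $s$ blocks of size $b$. Call a large block *overloaded* if it contains more than $2h^3$ elements of $P(I)$. We choose $P$ so that, for every such $I$, the overloaded blocks together contain at most $hs$ elements of $P(I)$.

A random $P$ has this property with positive probability. If it fails with $u$ overloaded blocks, these contain at least $n=\max(2h^3u,hs)$ elements. For given $I$ and given blocks, this has probability at most

$$\binom{bs}n\Big(\frac{uh}{bs}\Big)^n\le\Big(\frac e{2h^2}\Big)^n.$$

The number of choices of $I$ and of the blocks is at most $\binom{bs}s\binom{bs}u\le(e^2b)^{s+u}\le(e^2b)^{2n/h}\le2^n$. The total failure probability is at most $\sum_{u\ge1}(e/h^2)^u<1$.

For a unit vector $z$ supported on $I$, split $Pz=z_1+z_2+z_3$ along large blocks. The part $z_1$ consists of the overloaded blocks and the blocks of squared norm above $2h^2/s$. The part $z_2$ consists of the remaining blocks of squared norm above $1/(h^4s)$, and $z_3$ is the rest.

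The part $z_1$ occupies at most $s/h^2$ large blocks, so $Hz_1$ has $hb$-thin support. The vector $z_1+z_2$ has at most $n_2=3h^7s$ nonzero entries, and $Pz$ has at most $n_3=bs$. Each block of $z_2$ or $z_3$ has at most $2h^3$ nonzero entries, so

$$\|Hz_2\|_\infty^2\le\frac{4h^4}{bs}\le\frac{12}{h^2n_2},\qquad\|Hz_3\|_\infty^2\le\frac2{h^2n_3}. \tag{8}$$

Split a unit vector $y$ supported on $J$ in the same way, and write $[y',z']=(D_1Hy')^\dagger WD_2Hz'$. Then

$$y^\dagger W'z=[y_1,z_1]+[Py,z_3]+[y_3,z_1+z_2]+[y_1+y_2,z_2]+[y_2,z_1].$$

The first term has modulus at most $\Delta_{hb}(W)$. In each of the other four, both arguments have at most $n$ nonzero entries, with $n=n_3$ or $n_2$. By Eq. (8), the Hadamard transform of one argument has squared entries at most $12/(h^2n)$.

Choose $D_1,D_2$ at random, and apply (a) to the signs adjacent to that argument. For fixed arguments, the term exceeds $h^{-1/2}/8$ in modulus with probability at most $4e^{-chn}$. Since $m/n\le b^2$, (b) provides $1/h$-nets of size $e^{Cn\log h}$ for all arguments that can occur. For large $h$, each term is therefore at most $h^{-1/2}/8+2/h\le h^{-1/2}/4$ for all $I,J,y,z$, with probability greater than $3/4$. This proves Eq. (7).

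Start from a large constant $b_0$, and set $b_{t+1}=h_tb_t$ until the first index $T$ with $b_T^2>m$. Then $b_t^{15/14}\le b_{t+1}\le b_t^2$, so $b_1\cdots b_t\le b_t^{15}$ and $b_T\le m$. Take $W_T$ to be the identity and obtain $W_t$ from $W_{t+1}$ by Eq. (7). Only the empty set is $b_T$-thin, so

$$\Delta_{b_t}(W_t)\le\sum_{t\le u<T}h_u^{-1/2}\le Cb_t^{-1/26}.$$

The unitary $W=W_0$ has depth $O(\log(b_1\cdots b_T))=O(\log m)$. The stages on either side of $W_t$ enlarge supports by a factor at most $b_t^{15}$. If $\mu\le b_t^{-17}$, they map sets of at most $\mu m$ modes into $b_t$-thin sets, and $\|W_{JI}\|\le Cb_t^{-1/26}$.

Take the largest such $t\le T$. If there is none, Eq. (6) holds by enlarging $C$. If $t=T$, the sets are empty. Otherwise $b_t>\mu^{-1/34}$, and Eq. (6) follows.

### B. A random network

The *weight* of a set of rows of a matrix is the sum of the squared moduli of their entries. Let $R=WD_t\cdots WD_1$, with independent random sign matrices and a sufficiently large constant $t$. We show that $R$ has the following flattening property.

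**(F)** *Let $Z$ have $2k$ orthonormal columns, and let $b$ be a power of two with $C\le b\le m^{1/4}$. With probability at least $1-e^{-m/b^4}$, the $m/b^4$ heaviest rows of $RZ$ have total weight at most $b^{-3.9}$. Every other row then has weight at most $\tau=b^{0.1}/m$.*

Put $\mu=b^{-4}$ and $\zeta=\mu^{1/100}$, and let $u_0$ be a column of $Z$. Let $u_i'$ retain the entries of $u_i$ of squared modulus above $1/(\zeta m)$, and set $u_{i+1}=WD_{i+1}u_i'$. Each $u_i'$ has at most $\zeta m$ nonzero entries, so Eq. (6) gives $\|u_{i+1}'\|\le C\zeta^c\|u_i'\|$. For a large constant $t$ we get $\|u_t\|\le C\mu$.

We have

$$Ru_0=u_t+\sum_{i<t}X_iD_{i+1}(u_i-u_i'),$$

where the unitary $X_i$ and the vector $u_i$ are independent of $D_{i+1}$. Apply (a) to each summand, using a $1/2$-net on each set of $\mu m$ modes. Except with probability $e^{-\mu m}/2k$, every such set carries a squared norm of $Ru_0$ of at most $C\mu\log(e/\mu)/\zeta$. The sum over the $2k$ columns is at most $\mu^{0.975}=b^{-3.9}$ for large $b$, which proves (F).

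### C. A few fixed bases

Our last ingredient is a shallow version of the fact that a few random bases detect every matrix of low rank [18].

**(B)** *There are constants $r$ and $\kappa\in(0,1)$, and shallow unitaries $Q_1,\dots,Q_r$, with the following property. For every Hermitian $\Lambda$ of rank at most $2k$ and trace norm one, some $Q_l\Lambda Q_l^\dagger$ has at least $2\kappa m$ diagonal entries of modulus at least $2\kappa/m$.*

Fix $\Lambda$. Its squared Frobenius norm is at least $1/2k$. Apply (F), with $b$ a large constant, to $2k$ orthonormal eigenvectors whose span contains its range. With probability at least $1-e^{-cm}$, deleting the heavy rows and the corresponding columns of $R\Lambda R^\dagger$ leaves a matrix with entries at most $C/m$ in modulus and squared Frobenius norm at least $1/3k$. Its diagonal contributes only $O(1/m)$ to that squared norm. So at least $cm^2$ off-diagonal entries have modulus at least $c/m$.

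Let $Q$ consist of $R$, a uniformly random permutation, independent uniform phases, and balanced beam splitters on consecutive pairs of modes. If a pair has off-diagonal entry $a$, its two output diagonal entries differ by $2\,\mathrm{Re}(e^{i\varphi}a)$, with $\varphi$ uniform. The expected number of pairs with an output diagonal entry of modulus at least $c/m$ is therefore at least $cm$. By (c), there is a constant $\kappa$ such that, except with probability $e^{-cm}$, at least $3\kappa m$ diagonal entries of $Q\Lambda Q^\dagger$ have modulus at least $3\kappa/m$.

The matrices $\Lambda$ have a $\kappa^2$-net of size $C^m$ in trace norm. For a large constant $r$, some choice of $r$ independent copies of $Q$ therefore serves every point of the net. A perturbation of trace norm at most $\kappa^2$ changes at most $\kappa m$ diagonal entries by more than $\kappa/m$. This proves (B).

## IV. ASYMPTOTIC BEHAVIOR OF THE AVERAGED ENCODER

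Let $\mathcal L_k$ be the set of highest weights of $\mathrm U(m)$ of the form

$$\lambda=(\alpha_1,\dots,\alpha_k,0,\dots,0,-\beta_k,\dots,-\beta_1),$$

where $\alpha$ and $\beta$ are nonincreasing and nonnegative. Write $\pi_\lambda$ for the irreducible representation, $d_\lambda$ for its dimension, and $j=\sum_l(\alpha_l+\beta_l)$ for its *degree*.

By Pieri's rule [19], these are exactly the representations that occur in polynomials in the entries of an $m\times k$ matrix and their conjugates. Those of degree $j$ occur in polynomials of degree $j$. This has three consequences. First, $U$ is $K$-uniform if $\mathbb E\,\pi_\lambda(U)=0$ for all nonzero $\lambda\in\mathcal L_K$. Second, a product of two matrix elements from $\mathcal L_K$ is a sum of matrix elements from $\mathcal L_{2K}=\mathcal L_k$. Third,

$$\sum_{\lambda\in\mathcal L_k\text{ of degree }j}d_\lambda\le G_j:=g(j,2km). \tag{9}$$

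Our aim in this section is a shallow random network with $\|\mathbb E\,\pi_\lambda(U)\|\le G_j^{-3}$ for every nonzero $\lambda\in\mathcal L_k$.

For a pair $Z=(V,V')$ of $m\times k$ matrices with columns $v_l$ and $v_l'$, define

$$\xi(Z)=\bigotimes_{l=1}^k(v_1\wedge\dots\wedge v_l)^{\otimes(\alpha_l-\alpha_{l+1})}\otimes\big(\overline{v_1'\wedge\dots\wedge v_l'}\big)^{\otimes(\beta_l-\beta_{l+1})},$$

with $\alpha_{k+1}=\beta_{k+1}=0$. When the $2k$ columns are orthonormal we call $\xi(Z)$ *coherent*. The coherent vectors form the orbit of a unit highest weight vector. They span $\pi_\lambda$, and $\pi_\lambda(U)\xi(Z)=\xi(UZ)$.

Let $\|\cdot\|_*$ be the invariant norm whose unit ball is the absolutely convex hull of the coherent vectors. The resolution of the identity $d_\lambda\int|\xi\rangle\langle\xi|\,d\xi=I$ gives

$$\|y\|\le\|y\|_*\le\sqrt{d_\lambda}\,\|y\|. \tag{10}$$

If only $V'^\dagger V=0$ is assumed, Gram–Schmidt orthogonalization shows that $\xi(Z)$ is a multiple of a coherent vector. With $w(Z)$ the total weight of $Z$, Hadamard's inequality then gives

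$$\|\xi(Z)\|_*=\|\xi(Z)\|\le w(Z)^{j/2}. \tag{11}$$

Define $\mathcal E_\lambda(U)$ as the maximum of $\|\mathbb E\,\pi_\lambda(U)\xi\|_*$ over coherent $\xi$. This is an operator norm. It is at most one, and it is submultiplicative over independent factors.

We will bound it by shortening $Z$ with nonunitary changes that leave the average unaltered. This is the idea of minimizing length along a complexified orbit, familiar from the work of Kempf and Ness [20].

### A. Low degrees

Fix a power of two $q\ge(k+1)^2$, and number the modes in base $q$. Let $U_{\rm low}$ consist of $R$, a uniformly random permutation, and $\lfloor\log_qm\rfloor$ butterfly stages. Stage $l$ applies an independent Haar element of $\mathrm U(q)$ to each group of $q$ modes whose numbers differ only in the $l$th lowest digit. This network is shallow. We show that, for a small constant $\varepsilon\in(0,1)$,

$$\mathcal E_\lambda(U_{\rm low})\le G_j^{-c}\qquad(1\le j\le\varepsilon m). \tag{12}$$

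Let $V_a,V_a'$ be the rows of $Z$ in one group $a$. The average of $\xi$ over the Haar element on that group is a $\mathrm U(q)$-invariant polynomial in $V_a$ and $\overline{V_a'}$. By the first fundamental theorem of invariant theory [19], it depends on these rows only through $Y_a=V_a'^\dagger V_a$. Choose a singular value decomposition $Y_a=O'\Sigma O^\dagger$ by a fixed measurable rule. Just before the Haar element acts, we may then replace

$$V_a\to\begin{pmatrix}\Sigma^{1/2}O^\dagger\\0\end{pmatrix},\qquad V_a'\to\begin{pmatrix}\Sigma^{1/2}O'^\dagger\\0\end{pmatrix} \tag{13}$$

without changing the average. The condition $V'^\dagger V=0$ is preserved. The new weight $2\,\mathrm{tr}\,\Sigma$ of the group is at most the old one.

For a single row $i$, put $Y_i=V_i'^\dagger V_i$. After the replacement and the Haar element, row $i$ has weight $2\|Y_i\|_F$. Moreover $\|Y_i\|_F=u^\dagger(\Sigma\oplus0)u$, with $u$ a uniform unit vector in $\mathbb C^q$. Averaging over this Haar element gives

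$$\mathbb E\,Y_i=\frac{Y_a}q,\qquad\sum_{i\in a}\mathbb E\|Y_i\|_F^2=\frac{\mathrm{tr}\,\Sigma^2+(\mathrm{tr}\,\Sigma)^2}{q+1}\le q^{-1/2}\|Y_a\|_F^2. \tag{14}$$

Let $b=q^\ell$ be the largest power of $q$ with $b^5\le m/j$. It is large if $\varepsilon$ is small. Start from an orthonormal $Z$ and make the replacements (13) throughout the first $\ell$ stages, which act within blocks of size $b$. If $w$ is the resulting weight, then Eq. (11) gives

$$\|\mathbb E\,\pi_\lambda(U_{\rm low})\xi(Z)\|_*\le\mathbb E\,w^{j/2},\qquad w\le2k. \tag{15}$$

Condition on an outcome of $R$ for which the conclusion of (F) holds. Consider first the same process with the heavy rows of $RZ$ set to zero. Initially $\sum_i\|Y_i\|_F^2\le C\tau$. Also $\|\sum_iY_i\|_F\le b^{-3.9}$, because this sum vanished before the deletion. After the random permutation, the mean $\bar Y$ of the initial $Y_i$ over a block of size $q^l\le b$ therefore satisfies

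$$\mathbb E\|\bar Y\|_F^2\le\frac{b^{-7.8}}{m^2}+\frac{C\tau}{q^lm}\le\frac{C\tau}{q^lm}.$$

Given the permutation, the inputs to a group at stage $l$ come from distinct blocks of size $q^{l-1}$ and are independent. By Eq. (14) and induction, their sum $Y_a$ has conditional mean $q\bar Y$, with $\bar Y$ taken over the enclosing block of size $q^l$. Thus $\mathbb E\|Y_a\|_F^2$ is at most the sum of the second moments of the inputs plus $q^2\,\mathbb E\|\bar Y\|_F^2$.

Let $T_l$ denote $\sum_i\mathbb E\|Y_i\|_F^2$ after stage $l$. We obtain

$$T_l\le q^{-1/2}\big(T_{l-1}+C\tau q^{-l}\big),\qquad\text{hence}\qquad T_\ell\le C\tau b^{-1/2}.$$

The final weight of the truncated process has mean at most $2\sqrt{mT_\ell}\le Cb^{-1/5}$.

Each block of size $b$ contributes between $0$ and $b\tau$ to this weight. Apply (c), treating the Haar elements within one such block as one variable. The weight exceeds its mean by more than $b^{-1/5}$ with probability at most $2e^{-cm/b^{2.6}}\le e^{-m/b^4}$.

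The true process agrees with the truncated one in every block that receives no heavy row. The other blocks start with total weight at most $b^{-3.9}+(m/b^4)b\tau\le2b^{-2.9}$, and their weight never increases. So $w\le b^{-1/6}$ except with probability $2e^{-m/b^4}$. Since $m/b^4\ge jb$, Eq. (15) yields

$$\mathcal E_\lambda(U_{\rm low})\le b^{-j/12}+2(2k)^{j/2}e^{-jb}\le b^{-j/13}.$$

Finally $\log G_j\le j\log[e(1+2km/j)]\le Cj\log b$, which proves Eq. (12).

### B. High degrees

Put $\delta=\kappa^2/2r$, and let

$$U_{\rm high}=F_r\cdots F_1,\qquad F_l=Q_l^\dagger e^{i\theta^{(l)}}Q_l,$$

where the diagonal matrices $\theta^{(l)}$ have independent entries uniform in $[-\delta,\delta]$. This network is also shallow. We show that

$$\mathcal E_\lambda(U_{\rm high})\le G_j^{-c}\qquad(j\ge\varepsilon m). \tag{16}$$

To an orthonormal $Z$ associate the matrix $\Lambda(Z)=\sum_l(\alpha_lv_lv_l^\dagger-\beta_lv_l'v_l'^\dagger)$, of trace norm $j$. Choose the index $l$ that (B) provides for $\Lambda(Z)/j$. Condition on $F_1,\dots,F_{l-1}$, and put

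$$\tilde Z=Q_lF_{l-1}\cdots F_1Z,\qquad\Lambda=\Lambda(\tilde Z).$$

By invariance of the norm, it suffices to bound $\|\mathbb E\,\pi_\lambda(e^{i\theta})\xi(\tilde Z)\|_*$, where $\theta=\theta^{(l)}$.

The product $F_{l-1}\cdots F_1$ is within $r\delta$ of the identity, so it changes $\Lambda(Z)/j$ by at most $\kappa^2$ in trace norm. At least $\kappa m$ indices thus satisfy $|\Lambda_{ii}|\ge\kappa j/m$. The operator absolute value $|\Lambda|$ has trace $j$, so at most $\kappa m/2$ of its diagonal entries exceed $2j/(\kappa m)$. This leaves at least $\kappa m/2$ *good* indices, for which

$$|\Lambda_{ii}|\ge\kappa j/m,\qquad|\Lambda|_{ii}\le2\kappa^{-2}|\Lambda_{ii}|. \tag{17}$$

The function $\pi_\lambda(e^{i\theta})$ is entire in $\theta$. Adding $i\eta$ to $\theta$, with $\eta$ real and diagonal, multiplies $\tilde V$ by $e^{-\eta}$ and $\tilde V'$ by $e^\eta$, which preserves $\tilde V'^\dagger\tilde V=0$. The squared norm of each wedge factor is a Gram determinant. Use $\det X\le e^{\mathrm{tr}(X-I)}$ for $X\ge0$, and $e^u-1\le u+u^2$ for $|u|\le1$. For $|\eta_i|\le1/2$, the equality in Eq. (11) gives

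$$\|\pi_\lambda(e^{i(\theta+i\eta)})\xi(\tilde Z)\|_*\le\exp\sum_i\big(-\eta_i\Lambda_{ii}+2\eta_i^2|\Lambda|_{ii}\big). \tag{18}$$

For each good index, deform the integral over $[-\delta,\delta]$, with endpoints fixed, to the contour

$$\eta_i=\gamma\,(\delta-|\theta_i|)\operatorname{sign}\Lambda_{ii},\qquad\gamma=\delta\kappa\varepsilon/4\le\kappa^2/8.$$

Keep $\eta_i=0$ for the other indices. By Eq. (17), each good term in the exponent of Eq. (18) is at most $-|\eta_i|\kappa j/2m$. Put $u=\gamma\delta\kappa j/2m$, so that $\gamma^2\le u/2$. Including the length element of its contour, each good index contributes a factor at most

$$\sqrt{1+\gamma^2}\;\frac{1-e^{-u}}u\le\frac{\sqrt{1+\gamma^2}}{1+u/2}\le(1+u/2)^{-1/2}.$$

Hence $\mathcal E_\lambda(U_{\rm high})\le(1+cj/m)^{-\kappa m/4}$. Since $\log G_j\le2km\log[e(1+j/2km)]$ and $j\ge\varepsilon m$, Eq. (16) follows.

Now compose a sufficiently large constant number of independent copies of $U_{\rm high}U_{\rm low}$. The result is a shallow random network, whose law we call $\nu$. By Eqs. (9), (10), (12) and (16), the averages $A_\lambda=\int\pi_\lambda\,d\nu$ satisfy $\|A_\lambda\|\le G_j^{-3}$ for all nonzero $\lambda\in\mathcal L_k$. In particular,

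$$\sum_{0\ne\lambda\in\mathcal L_k}d_\lambda^2\|A_\lambda\|\le\sum_{j\ge1}\frac1{G_j}=\frac1{2km-2}. \tag{19}$$

## V. REACHING THE CAPACITY EXACTLY

It remains to remove the error in Eq. (19). Alon and Lovett [21] corrected approximately uniform distributions to exactly uniform ones for finite group actions. Here we must cancel infinitely many averages at once, using only settings of the network already built. We do so by changing the probabilities of those settings.

For a function $F(U)=\sum_\lambda d_\lambda\,\mathrm{tr}[F_\lambda\pi_\lambda(U)]$ on $\mathrm U(m)$, the Fourier algebra norm is $\|F\|_A=\sum_\lambda d_\lambda\|F_\lambda\|_1$. It dominates the supremum norm, and the functions of finite norm form a Banach algebra under pointwise multiplication [22]. The projection $\mathcal P$ that keeps the terms with $\lambda\in\mathcal L_K$ does not increase this norm.

Define

$$\sigma(U)=\sum_{\lambda\in\mathcal L_k}d_\lambda\,\mathrm{tr}[A_\lambda^\dagger\pi_\lambda(U)].$$

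Equation (19) gives $\|\sigma-1\|_A\le1/(2km-2)$. Let $dU$ denote Haar measure. By Schur orthogonality, $\int F\,d\nu=\int F\sigma\,dU$ for every uniformly convergent sum $F$ of matrix elements from $\mathcal L_k$.

The map $\mathcal TF=\mathcal P[(\sigma-1)F]$ has norm at most $1/(2km-2)$. The series $\omega=\sum_{n\ge0}(-\mathcal T)^n1$ therefore converges, and

$$\mathcal P\omega=\omega,\qquad\mathcal P(\sigma\omega)=1,\qquad\|\omega-1\|_A\le\frac1{2km-3}. \tag{20}$$

Both $\mathcal L_K$ and $\mathcal L_k$ are closed under complex conjugation of representations. So $\sigma$ and $\omega$ are real, and $\omega$ is positive by Eq. (20).

If $F$ is a matrix element from $\mathcal L_K$, then $F\omega$ is a uniformly convergent sum of matrix elements from $\mathcal L_k$. Hence

$$\int F\omega\,d\nu=\int F\omega\sigma\,dU=\int F\,\mathcal P(\omega\sigma)\,dU=\int F\,dU. \tag{21}$$

Taking $F=1$ shows that $\omega\,d\nu$ is a probability distribution. It is realized by the same network, and by Eq. (21) it is $K$-uniform.

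We finally remove the restrictions on $m$. For bounded $m$, a universal interferometer suffices. If $m$ is not a power of two, write $m=n+n'$, with $n$ a power of two and $0<n'<n$. By the cosine–sine decomposition and invariance of Haar measure, a Haar unitary is distributed as a random layer $\Theta$ of $n'$ beam splitters between two Haar elements of $\mathrm U(n)\times\mathrm U(n')$, all three independent.

Multiply on both sides by independent Haar unitaries on the last $n$ modes. This preserves the distribution and absorbs the $\mathrm U(n')$ factors. A Haar unitary is thus distributed as $X_1X_2\Theta X_3X_4$, with each $X_i$ Haar random on $n$ modes. Replacing the $X_i$ one at a time by independent $K$-uniform networks does not change the distribution of the image of any $m\times K$ matrix. We arrive at our main result.

**Theorem 2.** *For every $K\ge1$ there is a constant $C_K$ with the following property. For every $m\ge2$ there are a network of depth at most $C_K\log m$ and a probability distribution on its settings such that the resulting unitary is exactly $K$-uniform.*

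Combining the case $K=1$ with the reduction in Sec. I and with Theorem 1 answers our question.

**Corollary.** *For every $m\ge2$, one network with $O(m\log m)$ gates and depth $O(\log m)$ attains $S(\rho)=\log_2d_S$ for all $N\ge1$ and $M_B\ge1$, using at most $d_S^2$ symbols. When $N\ge3$ and Eq. (3) holds, the least possible number of gates is $\Theta(m\log m)$ and the least possible depth is $\Theta(\log m)$. The constants are independent of $N$ and $M_B$.*

## VI. AN EXPLICIT ENCODING PROTOCOL

The constants in Theorem 2 are too large for small devices. A separate recursion gives a saving already at four modes. On one mode, a uniform phase is 1-uniform. On $2b$ modes, let

$$U=\begin{pmatrix}X_1&0\\0&X_2\end{pmatrix}\begin{pmatrix}\sqrt t\,I&\sqrt{1-t}\,I\\-\sqrt{1-t}\,I&\sqrt t\,I\end{pmatrix}\begin{pmatrix}I&0\\0&X_3\end{pmatrix}. \tag{22}$$

Here $X_1,X_2,X_3$ are independent 1-uniform unitaries on $b$ modes. The middle factor consists of $b$ beam splitters with a common transmissivity $t$, drawn independently from the Beta$(b,b)$ density, proportional to $[t(1-t)]^{b-1}$.

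A uniform unit vector in $\mathbb C^{2b}$ has the form $(z_1,z_2)=(\sqrt t\,u_1,\sqrt{1-t}\,u_2)$, with $t$ as above and independent uniform unit vectors $u_1,u_2\in\mathbb C^b$. The factors $X_1,X_2$ supply the independent directions. We need only check the distribution of the norm of the upper output.

For a unit input $(v_1,v_2)$, this norm is $\|\sqrt t\,v_1+\sqrt{1-t}\,X_3v_2\|$. Since $X_3v_2$ is distributed as $\|v_2\|u_2$, the distribution depends on $v_1$ only through its length. We may therefore replace $v_1$ by $\|v_1\|u_1$, and the vector inside the norm becomes $\|v_1\|z_1+\|v_2\|z_2$. This is the upper half of a fixed unitary applied to $(z_1,z_2)$, so it is distributed as $z_1$. Thus $U$ is 1-uniform.

The number of gates obeys $B(2b)=3B(b)+b$ with $B(1)=0$, the recursion of Karatsuba multiplication. Solving it gives the following.

**Theorem 3.** *For $m$ a power of two, Eq. (22) defines a 1-uniform, and hence capacity-achieving, encoder with $m^{\log_23}-m$ gates.*

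For $m=4,8,16,64$ it uses $5,19,65,665$ beam splitters. A universal interferometer uses $6,28,120,2016$.

## VII. DISCUSSION

The encoders above are optimal for every shared pure state, including states that do not reach $\log_2d_S$. Averaging Eq. (1) over Haar measure cannot lower its entropy, and the result is the state that a 1-uniform encoder produces.

The same holds for photons with $K$ internal states, such as two polarizations, on which the gates act trivially. A one-photon wave function is then an $m\times K$ matrix. The spanning argument of Sec. I shows that a $K$-uniform encoder reproduces the Haar average at every photon number.

Some assumption such as Eq. (3) is needed for the lower bound. If $M_B=1$, an equal superposition of all Fock states with independent uniform phases attains the capacity with no beam splitter.

Theorem 2 relies on long-range couplings. Its fixed components are found by probabilistic arguments, and we do not give an efficient way to compute the weight $\omega$ or to select the finite alphabet. The symbols need not be equiprobable or orthogonal. We count only Alice's encoder, so the difficulties of state preparation and collective decoding noted in Ref. [2] remain. The best constant in front of $m\log m$ is open.

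## VIII. CONCLUSION

We have shown that the encoding capacity of a linear optical channel can be reached exactly with $O(m\log m)$ beam splitters in logarithmic depth, by one network that serves every photon number. Under the condition (3), neither order can be improved. The capacity requires only that the encoder send each single-photon mode to a uniformly random one, and a shallow network can do this without error once the probabilities of its settings are slightly adjusted.
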